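# A DETERMINISTIC METHOD FOR REMOVING DEGENERACY FROM SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nondegeneracy is a generic property of semidefinite programs, but the proofs of this fact do not show how to find a nondegenerate program near a given one. We give a deterministic polynomial-time method for this task. Its input consists of rational data of order $n$, a bound $R$ on the sum of the traces of some primal-dual solution, and a tolerance $0<\varepsilon\le R$. It keeps the constraint matrices, moves the affine constraint space and the cost matrix by at most $\varepsilon$, and returns an exact rational solution of the new program. This solution is strictly complementary and KSS-, AHO-, and KN-nondegenerate. Moreover, its condition number is bounded by a polynomial in $n$ and $R/\varepsilon$ that does not depend on the constraint matrices. Neither a Slater condition nor linear independence is required. The main tool is a quantitative theorem of the alternative which holds after a small, explicitly computed rotation. In contrast, deciding whether given constraint matrices admit a KSS-nondegenerate solution of rank one is at least as hard as testing whether a symbolic determinant vanishes identically.

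**Key Words.** Semidefinite programs, Nondegeneracy conditions, Strict complementarity, Perturbation method, Crossover, Derandomization.

## 1 Introduction

Let $A_1,\dots,A_m,C\in\mathcal S^n$ and $b\in\mathbb R^m$ be given, where $n\ge2$. We study the semidefinite program

$$\min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0$$

through its optimality conditions

$$\sum_{i=1}^m\lambda_iA_i+S=C,\qquad A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad X\succeq0,\ S\succeq0,\ XS=0. \tag{1}$$

Fast local convergence of Newton-type methods and stability of solutions are usually derived from one of the nondegeneracy conditions of

- Kojima, Shida, and Shindoh [15] (KSS),
- Alizadeh, Haeberly, and Overton [1] (AHO),
- Kanzow and Nagel [13] (KN).

Flegel and Kanzow [7] proved that the last two are equivalent, and that the first amounts to either of them together with strict complementarity. The AHO condition also characterizes strong regularity [4]. These assumptions often fail, and their failure can have severe numerical effects [21]. One would therefore like to know whether they can be enforced.

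For linear programs, this is classical. The perturbation method of Charnes [5] removes degeneracy with numbers of polynomial length [17], and the crossover algorithm of Megiddo [16] converts an optimal pair into an optimal basis.

For semidefinite programs, the three conditions hold generically [1, 22]. Perturbation methods accordingly rely on a generic or random choice [11, 24], and random programs are analyzed further in, e.g., [25, 26]. The deterministic procedures known to us achieve less. Rank reduction [2, 20] leads to extreme solutions, which need not be strictly complementary. The rounding procedure of [18] aims at a maximally complementary solution, which need not be nondegenerate. We know of no earlier deterministic polynomial-time method that produces a nearby KSS-nondegenerate program.

Our main result, Theorem 5.1, provides such a method and also controls the conditioning of its output. Suppose that the data are rational, that (1) has a solution with $\operatorname{trace}X+\operatorname{trace}S\le R$, and that $0<\varepsilon\le R$. In time polynomial in the binary length of the input, we compute data $(b',C')$ at distance at most $\varepsilon$ from $(b,C)$, together with an exact rational solution $(X^*,\lambda^*,S^*)$ for these data, such that

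- $X^*+S^*\succeq\frac{\varepsilon}{8n}I$, and
- the two angles in the AHO condition are at least $c\,n^{-47}(\varepsilon/R)^5$, where $c>0$ is an absolute constant.

The matrices $A_i$ are arbitrary and do not enter these bounds. The method starts by computing an approximate solution, so it is a crossover procedure. It solves the perturbed program exactly, but not the original one.

Section 2 collects definitions and two auxiliary results. Section 3 contains the central step. There we rotate a given orthonormal basis slightly so that, for every $k$, its first $k$ vectors satisfy one half of the AHO condition or its last $n-k+1$ vectors satisfy the other half, with a polynomial margin.

This construction has two sources. The qualitative idea comes from Galligo's theorem that generic initial ideals are Borel-fixed [6, Section 15.9], and from the use of elementary coordinate changes to reach such a position deterministically [10]. The idea of increasing a volume by local exchanges comes from the selection of well-conditioned column bases [9, 14].

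In Section 4, we combine this step with the rank reduction of [2, 20] to obtain the crossover algorithm. Section 5 proves the main result and derives a polynomial radius of stability. It also shows that a dependence on $\varepsilon/R$ is unavoidable, and that prescribing the rank leads to an open derandomization problem.

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, $A\bullet B:=\operatorname{trace}(AB^T)$, and $\|\cdot\|$ for the Frobenius norm and the operator norm it induces on linear maps of $\mathcal S^n$. The spectral norm of a matrix is $\|\cdot\|_2$. The matrix $E_{ij}$ has a one in position $(i,j)$ and zeros elsewhere. Finally, $Z_+$ is the projection of $Z\in\mathcal S^n$ onto the semidefinite cone, $Z_-:=Z_+-Z$, and $|Z|:=Z_++Z_-$.

## 2 Preliminaries

Let
$$\mathcal N:=\{Y\in\mathcal S^n\mid A_i\bullet Y=0\ \ (i=1,\dots,m)\},$$
and let $\mathcal P$ and $\mathcal P^\perp$ be the orthogonal projectors onto $\mathcal N$ and $\mathcal N^\perp=\operatorname{span}\{A_1,\dots,A_m\}$. Both are rational and computable in polynomial time if the $A_i$ are rational.

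We only consider right-hand sides $b$ for which the equations $A_i\bullet\hat X=b_i$ have a solution $\hat X\in\mathcal S^n$. If $\hat X'$ belongs to $b'$ in the same way, we put
$$\operatorname{dist}\big((b,C),(b',C')\big):=\|\mathcal P^\perp(\hat X-\hat X')\|+\|C-C'\|.$$
The first term is the distance between the two affine constraint spaces.

For a subspace $U\subseteq\mathbb R^n$, let $\mathcal S(U)$ consist of the symmetric matrices whose range lies in $U$. A solution $(X^*,\lambda^*,S^*)$ of (1) is *strictly complementary* if $X^*+S^*\succ0$. It is *AHO-nondegenerate* if
$$\mathcal N\cap\mathcal S(\ker S^*)=\{0\}\quad\text{and}\quad\mathcal N^\perp\cap\mathcal S(\ker X^*)=\{0\}.$$
It is *KSS-nondegenerate* if $\Delta X\in\mathcal N$, $\Delta S\in\mathcal N^\perp$, and $X^*\Delta S+\Delta XS^*=0$ imply $\Delta X=\Delta S=0$. The KN condition requires the same conclusion for a family of related linear systems, to which we return in Section 5.

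**Theorem 2.1** ([7, Theorems 3.5, 5.6, Corollary 4.5]) *A solution of* (1) *is AHO-nondegenerate if and only if it is KN-nondegenerate. It is KSS-nondegenerate if and only if it is strictly complementary and AHO-nondegenerate, and in this case $X^*$ and $S^*$ are unique.*

We measure nondegeneracy by the sines of two angles.

**Definition 2.2** *For a subspace $U\subseteq\mathbb R^n$, let*
$$\varphi(U):=\min_{H\in\mathcal S(U),\,\|H\|=1}\|\mathcal P^\perp H\|,\qquad\psi(U):=\min_{Y\in\mathcal S(U^\perp),\,\|Y\|=1}\|\mathcal PY\|,$$
*where a minimum over the empty set equals $1$. For $\eta>0$, a solution of* (1) *is called* $\eta$-nondegenerate *if it is strictly complementary and $\varphi(U)\ge\eta$, $\psi(U)\ge\eta$ for $U=\operatorname{range}X^*$.*

By Theorem 2.1, an $\eta$-nondegenerate solution satisfies all three conditions.

The inequality $\varphi(U)\ge\eta$ says that the quadratic form $\|\mathcal P^\perp H\|^2-\eta^2\|H\|^2$ is positive semidefinite on $\mathcal S(U)$. Symmetric Gaussian elimination decides this and otherwise finds an $H$ at which the form is negative. For rational input, this takes polynomial time. The same applies to $\psi$.

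The next lemma turns an almost complementary pair into a complementary one.

**Lemma 2.3** *If $X,S\succeq0$ and $Z:=X-S$, then $\|X-Z_+\|^2=\|S-Z_-\|^2\le X\bullet S$.*

**Proof.** Put $E:=X-Z_+=S-Z_-$. Since $Z_+\bullet Z_-=0$, we have $E\bullet Z_+=S\bullet Z_+\ge0$ and $E\bullet Z_-=X\bullet Z_-\ge0$. Hence $X\bullet S=(Z_++E)\bullet(Z_-+E)\ge\|E\|^2$. $\square$

To stay in rational arithmetic, we parametrize plane rotations by
$$G_{ij}(t):=I+\frac{2tK+2t^2K^2}{1+t^2},\qquad K:=E_{ji}-E_{ij}\quad(i>j). \tag{2}$$
These matrices are orthogonal and satisfy
$$G_{ij}'(0)=2K,\qquad\|G_{ij}'(t)\|_2\le2,\qquad\|G_{ij}(t)-I\|_2\le2|t|.$$
They give a rational version of Jacobi's method. We write $\operatorname{off}(M)$ for the norm of the off-diagonal part of $M$.

**Lemma 2.4** *Given a rational $M\in\mathcal S^p$ and a rational $\nu>0$, one can compute in polynomial time a rational orthogonal $W$ with $\operatorname{off}(W^TMW)\le\nu$. The binary length of $W$ is polynomial in $p$ and $\log(2+\|M\|/\nu)$.*

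**Proof.** Suppose that $\operatorname{off}(M)>\nu$, and let $M_{ij}$ be an off-diagonal entry of largest modulus. Then $|M_{ij}|\ge\operatorname{off}(M)/p$. The $(i,j)$ entry of $G_{ij}(t)^TMG_{ij}(t)$ changes sign between $t=0$ and $t=1$, and has Lipschitz constant at most $4\|M\|$. Bisection therefore finds a dyadic $t$ of length $O(\log(p\|M\|/\nu))$ at which this entry has modulus at most $|M_{ij}|/2$.

The rotation preserves the sum of squares of the off-diagonal entries outside the positions $(i,j)$ and $(j,i)$. Thus it multiplies $\operatorname{off}(M)^2$ by at most $1-p^{-2}$. We take for $W$ the product of $O(p^2\log(2+\|M\|/\nu))$ such rotations. $\square$

## 3 A Theorem of the Alternative for Rotated Bases

For an orthogonal matrix $Q$, let $U_k$ be the span of its first $k$ columns, and write
$$\varphi_k(Q):=\varphi(U_k),\qquad\psi_k(Q):=\psi(U_k)\qquad(k=0,\dots,n).$$
We want to rotate $Q$ so that $\varphi_k(Q)$ and $\psi_{k-1}(Q)$ are never both small.

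The idea is as follows. If both vanish, there are nonzero $H\in\mathcal N$ and $Y\in\mathcal N^\perp$ which, in the basis $Q$, are supported on $\{1,\dots,k\}^2$ and $\{k,\dots,n\}^2$, respectively. These supports meet only in $(k,k)$. We obtain a contradiction to $H\bullet Y=0$ if we can move a nonzero entry of each matrix to this position without leaving the two subspaces. We will show that this is approximately possible, after a scaling, whenever no small rotation increases a certain volume substantially.

Fix $\tau\in(0,1]$ and a number $\Gamma$ with
$$14n^2\tau^{-1/4}\le\Gamma\le15n^2\tau^{-1/4}.$$
For rational input, we choose $\Gamma$ to be an integer. Put
$$\rho:=\Gamma^5,\qquad\theta:=\frac{900n^5}{\Gamma^4},\qquad\zeta:=\frac1{100n^2},\qquad\eta:=\frac\zeta{\rho^4},\qquad d:=4n^3. \tag{3}$$
Then
$$\theta\le\frac{\tau}{40n^3},\qquad10^{-26}n^{-42}\tau^5\le\eta\le\tau. \tag{4}$$

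For $k=1,\dots,n$, define
$$D_k:=\operatorname{diag}(\underbrace{\rho^{-1},\dots,\rho^{-1}}_{k-1},\,1,\,\underbrace{\rho,\dots,\rho}_{n-k}),\qquad\mathcal T_{k,Q}(H):=D_kQ^THQD_k.$$
Let $\ell:=\dim\mathcal N\le n^2$, and let $v_k(Q)$ be the factor by which $\mathcal T_{k,Q}$ multiplies $\ell$-dimensional volume in $\mathcal N$. For any basis $B_1,\dots,B_\ell$ of $\mathcal N$, we have
$$v_k(Q)^2=\frac{\det\big(\mathcal T_{k,Q}(B_a)\bullet\mathcal T_{k,Q}(B_b)\big)_{a,b}}{\det(B_a\bullet B_b)_{a,b}},$$
where empty determinants equal $1$. The singular values of $\mathcal T_{k,Q}$ lie in $[\rho^{-2},\rho^2]$. Hence
$$V(Q):=\prod_{k=1}^nv_k(Q)\in\big[\rho^{-2n\ell},\rho^{2n\ell}\big]. \tag{5}$$

**Algorithm 3.1** (Rotation) *Let an orthogonal $Q$ be given. As long as there are indices $i>j$ and a number*
$$t\in\mathcal G:=\{\theta s/d^2\mid s\in\mathbb Z,\ |s|\le d^2\}$$
*with $V(QG_{ij}(t))\ge\Gamma\,V(Q)$, replace $Q$ by $QG_{ij}(t)$.*

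To analyze the final $Q$, we introduce the subspaces
$$\mathcal L_k:=D_kQ^T\mathcal NQD_k,\qquad\mathcal L_k^\perp=D_k^{-1}Q^T\mathcal N^\perp QD_k^{-1}$$
and the linear maps
$$\mathcal E_{ij}(H):=E_{ij}H+HE_{ji}.$$
The map $\mathcal E_{ij}$ has norm at most $2$, and its adjoint is $\mathcal E_{ji}$. Our first result says that $\mathcal L_k$ is almost invariant under some of these maps.

**Lemma 3.2** *Suppose that Algorithm 3.1 stops at $Q$. If $i>j$ and $k\in\{i,j\}$, then*
$$|Y\bullet\mathcal E_{ij}(H)|\le\zeta\|H\|\|Y\|\qquad\text{for all }H\in\mathcal L_k,\ Y\in\mathcal L_k^\perp.$$

**Proof.** We may assume that $\|H\|=\|Y\|=1$. For each $h=1,\dots,n$, choose an orthonormal basis $B_1^h,\dots,B_\ell^h$ of $\mathcal L_h$, with $B_1^k=H$. Let $\hat B_a^h:=B_a^h$, with the single exception $\hat B_1^k:=Y$. Each family $\hat B_1^h,\dots,\hat B_\ell^h$ is again orthonormal. Define
$$M_h(t):=D_hG_{ij}(t)^TD_h^{-1},\qquad f_h(t):=\det\Big(\hat B_a^h\bullet\big(M_h(t)B_b^hM_h(t)^T\big)\Big)_{a,b},$$
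and put $f:=f_1\cdots f_n$.

The matrices $M_h(t)B_b^hM_h(t)^T$ $(b=1,\dots,\ell)$ span a parallelepiped of volume $v_h(QG_{ij}(t))/v_h(Q)$. The number $|f_h(t)|$ is the volume of an orthogonal projection of this parallelepiped. The stopping rule therefore gives
$$|f(t)|\le\frac{V(QG_{ij}(t))}{V(Q)}<\Gamma\qquad(t\in\mathcal G). \tag{6}$$

We next compute $f'(0)$. For $h\ne k$, we have $f_h(0)=1$. For $h=k$, the matrix in the definition of $f_k(0)$ is $\operatorname{diag}(0,1,\dots,1)$. Consequently, $f(0)=0$, and $f'(0)$ is the derivative of the $(1,1)$ entry of that matrix. Since $k\in\{i,j\}$, the quotient of the $i$th and $j$th diagonal entries of $D_k$ is $\rho$. Thus $M_k'(0)=2\rho E_{ij}-2\rho^{-1}E_{ji}$, and
$$f'(0)=2\rho\,Y\bullet\mathcal E_{ij}(H)-2\rho^{-1}\,Y\bullet\mathcal E_{ji}(H). \tag{7}$$

By (2), the function $g(t):=(1+t^2)^{2n\ell}f(t)$ is a polynomial of degree at most $4n\ell\le d$, and $g'(0)=f'(0)$. From (4), we get $(1+\theta^2)^{2n\ell}\le2$. Hence (6) shows that $|g|\le2\Gamma$ on $\mathcal G$.

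Let $\mu$ be the maximum of $|g|$ on $[-\theta,\theta]$. The inequalities of Markov and Bernstein [3, Chapter 5] state that
$$\max_{|t|\le\theta}|g'(t)|\le d^2\mu/\theta\qquad\text{and}\qquad|g'(0)|\le d\mu/\theta.$$
Every point of the interval is within $\theta/(2d^2)$ of $\mathcal G$. The first inequality thus yields $\mu\le2\Gamma+\mu/2$, so that $\mu\le4\Gamma$. The second inequality, together with (7) and (3), now gives
$$|Y\bullet\mathcal E_{ij}(H)|\le\frac{2\Gamma d}{\theta\rho}+\frac2{\rho^2}=\frac8{900n^2}+\frac2{\rho^2}\le\zeta.\qquad\square$$

Note that the proof estimates the product $f$ and not its individual factors. A rotation that increases one $v_k$ may decrease the others, but this costs us only the degree $d$. For this reason, all indices $k$ can be treated at once without an exponential loss.

**Theorem 3.3** *Let $\tau\in(0,1]$, and let $\eta$ be given by* (3). *Starting from any orthogonal $Q^0$, Algorithm 3.1 stops after at most $20n^3$ rotations. Its output $Q$ satisfies $\|Q-Q^0\|_2\le\tau$ and*
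$$\varphi_k(Q)\ge\eta\quad\text{or}\quad\psi_{k-1}(Q)\ge\eta\qquad\text{for every }k=1,\dots,n. \tag{8}$$

**Proof.** Each rotation multiplies $V$ by at least $\Gamma$. By (5), there are at most $20n\ell\le20n^3$ rotations. Each moves $Q$ by at most $2\theta$ in the spectral norm, so (4) gives $\|Q-Q^0\|_2\le\tau$.

Assume that (8) fails for some $k$. Then there are $H^0\in\mathcal S(U_k)$ and $Y^0\in\mathcal S(U_{k-1}^\perp)$ of norm one with $\operatorname{dist}(H^0,\mathcal N)<\eta$ and $\operatorname{dist}(Y^0,\mathcal N^\perp)<\eta$. Let $H$ and $Y$ be obtained by normalizing
$$D_kQ^TH^0QD_k\qquad\text{and}\qquad D_k^{-1}Q^TY^0QD_k^{-1}$$
to norm one. Then $H$ is supported on $\{1,\dots,k\}^2$, and $Y$ is supported on $\{k,\dots,n\}^2$. Both scalings have singular values in $[\rho^{-2},\rho^2]$, whence
$$\operatorname{dist}(H,\mathcal L_k)\le\rho^4\eta=\zeta,\qquad\operatorname{dist}(Y,\mathcal L_k^\perp)\le\zeta.$$

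Let $a<k$ and $M\in\mathcal S^n$. Splitting $M$ into its components in $\mathcal L_k$ and $\mathcal L_k^\perp$ and using Lemma 3.2, we obtain
$$\operatorname{dist}(\mathcal E_{ka}(M),\mathcal L_k)\le\zeta\|M\|+2\operatorname{dist}(M,\mathcal L_k). \tag{9}$$
Since $\|H\|=1$, there are $a\le b\le k$ with $|H_{ab}|\ge1/n$. Put
$$H':=\begin{cases}H&\text{if }a=b=k,\\ \mathcal E_{ka}(H)&\text{if }a<b=k,\\ \mathcal E_{ka}(\mathcal E_{kb}(H))&\text{if }a\le b<k.\end{cases}$$
The matrix $H'$ is still supported on $\{1,\dots,k\}^2$. Its $(k,k)$ entry equals $H_{ab}$ in the first case and $2H_{ab}$ in the other two. At most two applications of (9) give
$$|H'_{kk}|\ge1/n,\qquad\|H'\|\le4,\qquad\operatorname{dist}(H',\mathcal L_k)\le8\zeta.$$

For $a>k$, the map $\mathcal E_{ka}$ is the adjoint of $\mathcal E_{ak}$. Lemma 3.2 therefore shows that (9) holds for these $a$ with $\mathcal L_k^\perp$ in place of $\mathcal L_k$. The same construction then produces a matrix $Y'$ supported on $\{k,\dots,n\}^2$ with
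$$|Y'_{kk}|\ge1/n,\qquad\|Y'\|\le4,\qquad\operatorname{dist}(Y',\mathcal L_k^\perp)\le8\zeta.$$

The supports of $H'$ and $Y'$ meet only in $(k,k)$, so $|H'\bullet Y'|\ge n^{-2}$. On the other hand, splitting both matrices along $\mathcal L_k\oplus\mathcal L_k^\perp$ gives
$$|H'\bullet Y'|\le4\cdot8\zeta+8\zeta\cdot4=64\zeta<n^{-2}.$$
This contradiction proves (8). $\square$

## 4 The Crossover Algorithm

The algorithm of this section alternates between rotations and rank reductions. We first state the rank reduction of [2, 20] in a form that allows for rounding.

**Lemma 4.1** *Let $\Lambda\in\mathcal S^p$ be diagonal and positive semidefinite, let $0\ne H\in\mathcal S^p$, and let $\nu>0$. Then there are $t\in\mathbb R$, an orthogonal $W$, and a singular diagonal $\Lambda'\succeq0$ such that*
$$\|W\Lambda'W^T-(\Lambda+tH)\|\le\nu,\qquad\|tH\|\le2\operatorname{trace}\Lambda,\qquad\operatorname{trace}\Lambda'\le\operatorname{trace}\Lambda.$$
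*For rational input, they can be computed in polynomial time. In that case, the entries of $\Lambda'$ are multiples of $\nu/(4p)$, and the length of $W$ is polynomial in $p$ and $\log(2+\operatorname{trace}\Lambda/\nu)$.*

**Proof.** After rescaling $H$ and possibly changing its sign, we have $\max|H_{ab}|=1$ and $\operatorname{trace}H\le0$. Then $H$ has a negative eigenvalue. Hence
$$t^*:=\max\{t\ge0\mid\Lambda+tH\succeq0\}$$
is finite, and $\Lambda+t^*H$ is singular. For $0\le t\le t^*$, we have $\operatorname{trace}(\Lambda+tH)\le\operatorname{trace}\Lambda$ and
$$\|tH\|\le\|\Lambda+tH\|+\|\Lambda\|\le2\operatorname{trace}\Lambda.$$

In real arithmetic, we take $t=0$ if $\Lambda$ is singular. Otherwise, we take $t=t^*$, which is determined by the smallest eigenvalue of $\Lambda^{-1/2}H\Lambda^{-1/2}$. We then diagonalize $\Lambda+tH$.

For rational input, bisection on $[0,2\operatorname{trace}\Lambda]$ finds $t\in[0,t^*]$ with $t^*-t\le\nu/(4p)$. Since $\|H\|\le p$, the matrix $M:=\Lambda+tH\succeq0$ has an eigenvalue of size at most $\nu/4$. Lemma 2.4 gives $W$ with $\operatorname{off}(W^TMW)\le\nu/4$. The diagonal of $W^TMW$ is nonnegative, and its smallest entry is at most $\nu/2$. We set this entry to zero and round the other diagonal entries down to multiples of $\nu/(4p)$. The resulting diagonal matrix $\Lambda'$ has the required properties. $\square$

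Now let $X^0,S^0\succeq0$ and $0<\varepsilon\le R$ satisfy
$$\operatorname{trace}X^0+\operatorname{trace}S^0\le R,\qquad X^0\bullet S^0\le\varepsilon^2/64. \tag{10}$$
Put
$$\tau:=\frac\varepsilon{32nR},\qquad\nu:=\frac\varepsilon{32n},\qquad\delta:=\frac\varepsilon{4n},$$
and let $\eta$ be given by (3).

The algorithm maintains an orthogonal $Q$, vectors $x,s\ge0$, and integers $p,q\ge0$ such that
$$p+q\le n,\qquad x_i=0\ \ (i>p),\qquad s_i=0\ \ (i\le n-q). \tag{11}$$
These represent the complementary pair $X=Q\operatorname{diag}(x)Q^T$, $S=Q\operatorname{diag}(s)Q^T$.

**Algorithm 4.2** (Crossover)

**(S.0)** Find an orthogonal $Q$ and a nonincreasing vector $z$ with
$$\|X^0-S^0-Q\operatorname{diag}(z)Q^T\|\le\nu,\qquad\sum_i|z_i|\le R.$$
Let $x$ and $s$ be the positive and negative parts of $z$, and let $p$ and $q$ be the sizes of their supports.

**(S.1)** Replace $Q$ by the output of Algorithm 3.1, keeping $x$ and $s$.

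**(S.2)** If $\varphi_p(Q)<\eta$, let $Q_p$ consist of the first $p$ columns of $Q$, and find $H\in\mathcal S^p$ with
$$\|\mathcal P^\perp(Q_pHQ_p^T)\|<\eta\|H\|.$$
Apply Lemma 4.1 to $\operatorname{diag}(x_1,\dots,x_p)$ and $H$, ordering $\Lambda'$ so that its last diagonal entry is zero. Replace $Q_p$ by $Q_pW$ and $(x_1,\dots,x_p)$ by the diagonal of $\Lambda'$. Decrease $p$ by one and go to (S.1).

**(S.3)** If $\psi_{n-q}(Q)<\eta$, proceed in the same way with $s$, the last $q$ columns of $Q$, and $\mathcal P$ in place of $\mathcal P^\perp$, putting the zero entry first. Decrease $q$ by one and go to (S.1).

**(S.4)** Let $k$ be the largest index in $\{p,\dots,n-q\}$ with $\varphi_k(Q)\ge\eta$. Add $\delta$ to $x_1,\dots,x_k$ and to $s_{k+1},\dots,s_n$. Return the resulting pair $(X^*,S^*)$.

In real arithmetic, step (S.0) is a spectral decomposition. For rational input, we apply Lemma 2.4 with tolerance $\nu/2$ and round the diagonal of $Q^T(X^0-S^0)Q$ toward zero to multiples of $\nu/(2n)$. In both cases, the bound on $\sum_i|z_i|$ follows from (10).

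**Theorem 4.3** *Let $A_1,\dots,A_m\in\mathcal S^n$ be arbitrary, and let $X^0,S^0\succeq0$ and $0<\varepsilon\le R$ satisfy* (10). *Then Algorithm 4.2 returns $X^*,S^*\succeq0$ with $X^*S^*=0$ and the following properties:*

*(a) $\|\mathcal P^\perp(X^*-X^0)\|+\|\mathcal P(S^*-S^0)\|\le\varepsilon$.*

*(b) $X^*+S^*\succeq\frac\varepsilon{4n}I$ and $\operatorname{trace}X^*+\operatorname{trace}S^*\le2R$.*

*(c) For $U=\operatorname{range}X^*$, both $\varphi(U)$ and $\psi(U)$ are at least $\eta\ge10^{-34}n^{-47}(\varepsilon/R)^5$.*

*In real arithmetic, the algorithm needs $O(n)$ spectral decompositions and a number of arithmetic operations, comparisons, and square roots that is bounded by a polynomial in $n$ and $m$ alone. For rational input, it runs in deterministic polynomial time, and its output is rational.*

**Proof.** Steps (S.0)–(S.3) maintain (11) and the bound $\operatorname{trace}X+\operatorname{trace}S\le R$. Step (S.2) does not change $S$, since $s_i=0$ for $i\le p$. Likewise, (S.3) does not change $X$. Each reduction decreases $p+q$, and $\varphi_0=\psi_n=1$. Hence there are at most $n$ reductions, and (S.1) is executed at most $n+1\le2n$ times.

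When (S.4) is reached, we have $\varphi_p(Q)\ge\eta$ and $\psi_{n-q}(Q)\ge\eta$. Moreover, $Q$ satisfies (8), because it has not changed since (S.1). In particular, the index $k$ exists. If $k=n-q$, then $\psi_k(Q)\ge\eta$. If $k<n-q$, then $\varphi_{k+1}(Q)<\eta$, and (8) again gives $\psi_k(Q)\ge\eta$.

Since $p\le k\le n-q$, the final vectors $x$ and $s$ have supports $\{1,\dots,k\}$ and $\{k+1,\dots,n\}$. Their nonzero entries are at least $\delta$, and the sum of the traces is at most $R+n\delta\le2R$. This proves $X^*S^*=0$, statement (b), and, by (4), statement (c).

For (a), we add up the changes in $\|\mathcal P^\perp(X-X^0)\|+\|\mathcal P(S-S^0)\|$.

- By Lemma 2.3 and the nonexpansiveness of $Z\mapsto Z_\pm$, its value after (S.0) is at most $\varepsilon/4+2\nu\le\varepsilon/4+\varepsilon/32$.
- One execution of (S.1) moves $X$ by at most $2\tau\operatorname{trace}X$ and $S$ by at most $2\tau\operatorname{trace}S$. All executions together contribute at most $4n\tau R=\varepsilon/8$.
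- One execution of (S.2) changes $\mathcal P^\perp X$ by at most $\eta\|tH\|+\nu\le2\tau R+\nu$, and the same bound holds for $\mathcal PS$ in (S.3). All reductions together contribute at most $\varepsilon/16+\varepsilon/32$.
- Step (S.4) contributes at most $\delta(\sqrt k+\sqrt{n-k})\le n\delta=\varepsilon/4$.

The total is at most $3\varepsilon/4$.

It remains to bound the work. By Theorem 3.3, the algorithm performs $O(n^4)$ rotations in (S.1). Finding one, or verifying that none exists, requires polynomially many evaluations of $V^2$, which is a product of quotients of Gram determinants. All other steps consist of linear algebra and at most $n$ applications of Lemma 4.1. This gives the count in real arithmetic.

For rational input, $Q$ is at all times a product of polynomially many permutations, rotations with parameters in $\mathcal G$, and matrices supplied by Lemma 2.4. The lengths of these factors are polynomial in $n$ and $\log(R/\varepsilon)$, independently of the earlier iterations. The entries of $x$ and $s$ are bounded by $2R$ and are rounded whenever they are recomputed. Thus $Q$, $x$, and $s$ have polynomial length throughout, and every step takes polynomial time. $\square$

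## 5 Consequences and Limitations

We now apply the crossover algorithm to an approximate solution of (1).

**Theorem 5.1** *There is a deterministic polynomial-time algorithm with the following property. Let $A_i,b,C$ and $0<\varepsilon\le R$ be rational, and suppose that* (1) *has a solution with $\operatorname{trace}X+\operatorname{trace}S\le R$. Then the algorithm computes rational data $(b',C')$ with*
$$\operatorname{dist}\big((b,C),(b',C')\big)\le\varepsilon$$
*and an exact rational solution $(X^*,\lambda^*,S^*)$ of* (1) *for the data $(A_i,b',C')$. This solution satisfies*
$$X^*+S^*\succeq\frac\varepsilon{8n}I,\qquad\operatorname{trace}X^*+\operatorname{trace}S^*\le2R,$$
*and is $\eta$-nondegenerate with $\eta=10^{-36}n^{-47}(\varepsilon/R)^5$. In particular, it is KSS-, AHO-, and KN-nondegenerate, and $X^*$ and $S^*$ are unique.*

**Proof.** Compute a rational $\hat X$ with $A_i\bullet\hat X=b_i$ for all $i$. Consider the convex function
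$$r(X,S):=\|\mathcal P^\perp(X-\hat X)\|+\|\mathcal P(S-C)\|+|C\bullet X+\hat X\bullet S-C\bullet\hat X|$$
on the set $\mathcal K:=\{(X,S)\mid X,S\succeq0,\ \operatorname{trace}X+\operatorname{trace}S\le R\}$. The identity
$$X\bullet S=\big(C\bullet X+\hat X\bullet S-C\bullet\hat X\big)+(X-\hat X)\bullet(S-C)$$
shows that $r$ vanishes at every solution of (1). Splitting the last product along $\mathcal N\oplus\mathcal N^\perp$, it also shows that
$$X\bullet S\le\big(1+R+\|C\|+\|\hat X\|\big)\,r(X,S)\qquad\text{on }\mathcal K.$$

The set $\mathcal K$ has explicit inner and outer balls, and membership can be tested in polynomial time. The ellipsoid method minimizes a Lipschitz convex function over such a set in time polynomial in the input length and the logarithm of the inverse accuracy [8, Section 4.3]. It therefore gives a rational pair $(X^0,S^0)\in\mathcal K$ with $r(X^0,S^0)\le\varepsilon/2$ and $X^0\bullet S^0\le\varepsilon^2/256$.

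Apply Theorem 4.3 with $\varepsilon/2$ in place of $\varepsilon$, and put
$$b_i':=A_i\bullet X^*,\qquad C':=C+\mathcal P(S^*-C).$$
Then $C'-S^*\in\mathcal N^\perp$, so $\lambda^*$ is obtained from a rational linear system. The distance between the two data sets equals $\|\mathcal P^\perp(X^*-\hat X)\|+\|\mathcal P(S^*-C)\|$, which is at most $\varepsilon$. The remaining assertions follow from Theorems 4.3 and 2.1. $\square$

We next translate these bounds into bounds for the Newton system. The $X$- and $S$-components of the solutions of (1) correspond, through $Z=X-S$, to the solutions of
$$F(Z):=\mathcal P^\perp Z_+-\mathcal PZ_-=\mathcal P^\perp\hat X-\mathcal PC. \tag{12}$$
At a nonsingular $Z$, the map $F$ is differentiable with
$$F'(Z)=\mathcal P^\perp\Omega+\mathcal P(\mathcal I-\Omega),$$
where $\mathcal I$ is the identity and $\Omega$ is the derivative of $Z\mapsto Z_+$. In an eigenbasis of $Z$, the map $\Omega$ multiplies the $(i,j)$ entry by a weight $\omega_{ij}$. This weight is $1$ if both eigenvalues are positive, $0$ if both are negative, and $x_i/(x_i+s_j)$ if they are $x_i>0$ and $-s_j<0$.

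After eliminating variables and normalizing the weights, $F'(X^*-S^*)$ is the matrix of the KSS system. Under strict complementarity, the KN systems arise by allowing arbitrary mixed weights in $(0,1)$, see [7, Section 5]. The following lemma covers all of them.

**Lemma 5.2** *Let a solution of* (1) *be $\eta$-nondegenerate. Let $\Omega$ be as above for $Z=X^*-S^*$, but with arbitrary symmetric mixed weights satisfying $\omega_{ij}(1-\omega_{ij})\ge w$, where $0<w\le1/4$. Then $J:=\mathcal P^\perp\Omega+\mathcal P(\mathcal I-\Omega)$ satisfies $\|J^{-1}\|\le16/(w\eta^2)$.*

**Proof.** Let $\|H\|=1$, and put
$$r_1:=\|\mathcal P^\perp\Omega H\|,\qquad r_2:=\|\mathcal P(\mathcal I-\Omega)H\|,\qquad r:=\|JH\|=(r_1^2+r_2^2)^{1/2}.$$
With $U=\operatorname{range}X^*$, write $H=H_1+H_0+H_2$, where $H_1\in\mathcal S(U)$, $H_2\in\mathcal S(U^\perp)$, and $H_0$ contains the mixed entries. Then
$$w\|H_0\|^2\le\Omega H\bullet(\mathcal I-\Omega)H\le r_1\|(\mathcal I-\Omega)H\|+r_2\|\Omega H\|\le r.$$
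Definition 2.2 gives $\eta\|H_1\|\le r_1+\|H_0\|$ and $\eta\|H_2\|\le r_2+\|H_0\|$. Since $\eta\le1$, it follows that
$$\eta\le2r+3\sqrt{r/w}.$$
This inequality is false if $r<w\eta^2/16$. $\square$

**Corollary 5.3** *In the setting of Theorem 5.1, put $Z^*:=X^*-S^*$, $\delta:=\varepsilon/(8n)$, and $\kappa:=64R/(\delta\eta^2)$. Then $\|F'(Z^*)^{-1}\|\le\kappa$.*

*Moreover, all data $(b'',C'')$ within distance $\delta/(8\kappa^2)$ of $(b',C')$ have a KSS-nondegenerate solution with the same ranks. Newton's method for the corresponding equation* (12), *started at $Z^*$, converges quadratically to it.*

**Proof.** The mixed weights at $Z^*$ satisfy
$$\omega_{ij}(1-\omega_{ij})=\frac{x_is_j}{(x_i+s_j)^2}\ge\frac\delta{4R}.$$
The first claim therefore follows from Lemma 5.2.

Let $Z$ and $\tilde Z$ lie in the ball of radius $\delta/2$ around $Z^*$. Both have the inertia of $Z^*$, and $|Z|\succeq(\delta/2)I$. The derivative $Y$ of $|\cdot|$ at $Z$ in the direction $H$ solves
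$$|Z|Y+Y|Z|=ZH+HZ.$$
Subtract the corresponding equation for $\tilde Z$ and its derivative $\tilde Y$. Since $|\cdot|$ is nonexpansive, we obtain $\delta\|Y-\tilde Y\|\le4\|Z-\tilde Z\|\|H\|$. Now $Z_+=(Z+|Z|)/2$, and $\mathcal P^\perp-\mathcal P$ is an isometry. Hence $F'$ has Lipschitz constant $2/\delta$ on the ball.

For the data $(b'',C'')$, the first Newton step has length at most $\delta/(8\kappa)$. The product of this length, the Lipschitz constant, and $\kappa$ is at most $1/4<1/2$. The Newton–Kantorovich theorem [19, 12.6.2] thus gives quadratic convergence to a solution $Z$ with $\|Z-Z^*\|\le\delta/(4\kappa)$.

At this point, $\kappa\|F'(Z)-F'(Z^*)\|\le1/2$, so $F'(Z)$ is nonsingular. Any matrix in $\mathcal N\cap\mathcal S(\ker Z_-)$ or $\mathcal N^\perp\cap\mathcal S(\ker Z_+)$ lies in the kernel of $F'(Z)$. Hence the solution is AHO-nondegenerate. It is also strictly complementary, and Theorem 2.1 completes the proof. $\square$

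The next example shows that the angles cannot be bounded below independently of $\varepsilon/R$, and that the exponent $5$ cannot be replaced by a number less than $1$.

**Example 5.4** Let $n=2$, $0<\varepsilon\le R/4$, and $\mu:=4\varepsilon/R$. Take
$$A_1=E_{12}+E_{21},\qquad A_2=\operatorname{diag}(-\mu,1),\qquad\hat X=RE_{11},\qquad C=RE_{22}.$$
Then $\mathcal N$ is spanned by $\operatorname{diag}(1,\mu)$, and $(X,S)=(\hat X,C)$ is a solution with trace sum $2R$. Every solution for data within distance $\varepsilon$ satisfies
$$|X_{12}|\le\varepsilon,\qquad|X_{22}-\mu X_{11}+4\varepsilon|\le2\varepsilon,\qquad|S_{11}+\mu S_{22}-4\varepsilon|\le2\varepsilon.$$
Thus $X_{11}\ge R/2$ and $S\ne0$. Consequently, the range of $X$ is spanned by a vector $u=(1,\xi)^T$ with $|\xi|\le2\varepsilon/R$. It follows that
$$\varphi(\operatorname{range}X)\le\|uu^T-\operatorname{diag}(1,\mu)\|\le2|\xi|+\mu\le8\varepsilon/R.$$

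Finally, it matters that Algorithm 4.2 is free to choose the rank of $X^*$. Recall that *symbolic determinant identity testing* asks whether $\det M(x)$ is the zero polynomial, where $M(x)=\sum_{j=1}^sx_jM_j$ with rational $k\times k$ matrices $M_j$. No deterministic polynomial-time algorithm is known for this problem, and such an algorithm would imply circuit lower bounds [12].

**Proposition 5.5** *Symbolic determinant identity testing reduces in polynomial time to the following question: given rational $A_1,\dots,A_m$, are there data $(b,C)$ for which* (1) *has a KSS-nondegenerate solution with $\operatorname{rank}X^*=1$?*

**Proof.** If the $k$ bilinear forms $(M(x)y)_i$ are linearly dependent, then $\det M\equiv0$. This can be checked directly, so assume that they are independent. Put $z=(x_0,x,y)\in\mathbb R^{1+s+k}$, and let the $A_i$ be the matrices of the $1+s+k$ quadratic forms
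$$x_0^2,\qquad x_0x_j\ \ (j=1,\dots,s),\qquad(M(x)y)_i\ \ (i=1,\dots,k).$$
These matrices are linearly independent.

For $X^*=zz^T$, the condition $\mathcal N^\perp\cap\mathcal S(\ker X^*)=\{0\}$ therefore says that the vectors $A_iz$ are linearly independent. Equivalently, the Jacobian of the quadratic forms is nonsingular at $z$. This Jacobian is block triangular with determinant $2x_0^{s+1}\det M(x)$. Hence there is no KSS-nondegenerate solution of rank one if $\det M\equiv0$.

Conversely, suppose that $\det M\not\equiv0$, and choose $z$ such that the Jacobian is nonsingular. Put
$$X^*=zz^T,\qquad C=S^*=(z^Tz)I-zz^T,\qquad b_i=A_i\bullet X^*,\qquad\lambda^*=0.$$
This is a strictly complementary solution. Since $x_0\ne0$, we have $zz^T\notin\mathcal N$, so the other half of the AHO condition holds as well. By Theorem 2.1, the solution is KSS-nondegenerate. $\square$

## 6 Final Remarks

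We have shown that all three nondegeneracy conditions can be enforced without randomness. Given a bound on one primal-dual solution, an arbitrarily small change of $b$ and $C$ produces a program with polynomially bounded conditioning, and this program can be computed together with its exact solution in polynomial time.

The constants and exponents are large, and we make no claim of practical efficiency. The best exponent of $\varepsilon/R$ for a deterministic polynomial-time method lies between $1$ and $5$, and we do not know its value. Our perturbation of $C$ is dense in general, so it does not preserve sparsity or block structure. It also depends on an approximate solution, in contrast to the perturbation of Charnes. Whether a suitable perturbation can be computed deterministically without first solving the program approximately remains open.
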